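\documentclass[letterpaper,10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsfonts,amsthm,booktabs,cite}

\renewcommand{\thesection}{\Roman{section}}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\hum}{\mathrm{h}}
\newcommand{\aut}{\mathrm{a}}
\newcommand{\Ls}{\mathcal{L}_\sigma}
\newcommand{\head}[1]{\medskip\noindent\textbf{#1}\ }
\newcommand{\step}[1]{\smallskip\noindent\emph{#1}\ }

\title{\LARGE\bf Optimal Tolling for Heterogeneous Mixed-Autonomy Networks\\ with Nonlinear Latencies}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
On roads shared by human-driven and autonomous vehicles, tolls that support the socially optimal routing may support inefficient equilibria as well. Fixed tolls are known to exclude these when latencies are affine, or when autonomy multiplies the capacity of every road by the same factor. We treat networks with neither property. Suppose that latencies have degree at most $\sigma$ and that the capacity factors lie in $[k_-,k_+]$ with $k_->1$, and put $\eta=(\sigma-1)(k_+-k_-)/(k_--1)$. For parallel roads the exact threshold is $\eta=2$. Up to it, fixed tolls can make the optimum the only equilibrium. Above it, there is a two-road network in which every fixed toll leaves a suboptimal equilibrium. Our main theorem shows that almost the same threshold holds on every network, with any number of origins and destinations: if $\eta\le 2-\frac14(1-1/k_-)^2$, then marginal cost tolls fixed at an optimal routing make that routing the only equilibrium. We also prove a version for any number of vehicle types.
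\end{abstract}

\section{INTRODUCTION}

A driver who chooses a route ignores the delay that the choice imposes on others, and the classical remedy is to charge for that delay \cite{beckmann}. With one vehicle type this works because the tolled game has essentially one equilibrium. Autonomous vehicles keep shorter headways than human drivers, and their advantage differs between highways and city streets. The resulting game can have several equilibria with different total delays. A planner who cannot choose among them needs tolls under which \emph{every} equilibrium is optimal.

Lazar, Coogan and Pedarsani \cite[Theorem~2]{lcp} constructed such tolls for parallel roads with affine latencies, and proposed higher-degree latencies and general networks as further problems. Higher degree is the case met in practice, since the Bureau of Public Roads (BPR) function is normally used with exponent four \cite{bpr}. We address the two problems together.

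The answer is governed by one number. Let the latencies have degree at most $\sigma$. Let autonomy multiply the capacity of road $i$ by $k_i$, where $1<k_-\le k_i\le k_+$. We call
\begin{equation}\label{eq:eta}
\eta=\frac{(\sigma-1)(k_+-k_-)}{k_--1}
\end{equation}
the \emph{heterogeneity index}. We prove the following.
\begin{itemize}
\item Optimal fixed tolls exist for all parallel networks with these parameters if and only if $\eta\le2$ (Theorem~\ref{thm:parallel}).
\item On every network, fixed marginal cost tolls make the optimum the only equilibrium if $\eta\le2-\frac14(1-1/k_-)^2$, and so in particular if $\eta\le7/4$ (Theorem~\ref{thm:main}).
\item With any number of vehicle types of distinct sizes, the same tolls tolerate a positive amount of heterogeneity that does not depend on the network (Theorem~\ref{thm:many}).
\end{itemize}

\head{Previous Work.}
Marginal cost tolls for several vehicle types go back to Dafermos \cite{dafermos}, whose convexity assumptions fail in mixed autonomy. Netter \cite{netter} observed that with several types equilibria need not be unique and marginal cost pricing need not be efficient.

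Lazar and Pedarsani extended \cite{lcp} first to many vehicle types \cite{lp20} and then to arbitrary networks \cite[Theorem~1]{lp21}. The latter result says that, for affine latencies, all equilibria under fixed marginal cost tolls have optimal cost. Mehr and Horowitz \cite[Theorem~1]{mh} reach the same conclusion for BPR latencies of any degree on \emph{homogeneous} networks, in which all $k_i$ are equal. They point out that their guarantee does not cover heterogeneous networks.

These are the strongest earlier results we know of. They are the two ways in which \eqref{eq:eta} can vanish, namely $\sigma=1$ and $k_+=k_-$. For two types, strictly increasing latencies and $k_i>1$, Theorem~\ref{thm:main} contains both, and it gives uniqueness of the flows as well as of their cost. The affine results also allow the $k_i$ to lie on both sides of $1$. Remark~\ref{rem:range} shows that this feature has no nonlinear extension.

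Our treatment of parallel roads uses the tolls of \cite{lcp} and its idea of perturbing two shared roads. On general networks we weight each type's equilibrium condition by a vehicle size, which is the idea behind the rescaling in \cite{mh}. The new step is to test optimality against routings in which different types move \emph{different fractions} of the way from the optimum to the equilibrium.

\section{MODEL}

A network is a finite directed graph whose edges are roads, indexed by $i$. Each vehicle type $j\in\{\hum,\aut\}$ has fixed, nonatomic demands between finitely many origin--destination pairs. Distributing these demands over simple paths gives a polytope $\mathcal F^j$ of road flows $f^j=(f^j_i)_i$. A \emph{routing} is a pair $f\in\mathcal F^\hum\times\mathcal F^\aut$, so uniqueness always refers to the flow of each type on each road. In a \emph{parallel} network all roads join one origin to one destination.

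We abbreviate $h_i=f_i^\hum$ and $a_i=f_i^\aut$, and call road $i$ \emph{mixed} if both are positive. The vehicle count and the load of the road are
\[
n_i=h_i+a_i,\qquad x_i=k_ih_i+a_i .
\]
Unless we say otherwise, $1<k_-\le k_i\le k_+$, so $n_i\le x_i$. Every vehicle on road $i$ has latency $\ell_i(x_i)$. The \emph{social cost} is
\[
C(f)=\sum_i n_i\,\ell_i(x_i).
\]
A star marks quantities evaluated at a minimizer $f^*$ of $C$.

For real $\sigma>1$, let $\Ls$ consist of the functions $\ell\ge0$ that are $C^1$ on $[0,\infty)$, are $C^2$ on $(0,\infty)$, and satisfy
\begin{equation}\label{eq:class}
\ell'(x)>0,\qquad 0\le x\ell''(x)\le(\sigma-1)\ell'(x)\qquad(x>0).
\end{equation}
For such $\ell$ the ratio $\ell'(x)/x^{\sigma-1}$ is nonincreasing, so $\ell$ is convex in $x$ and concave in $x^\sigma$. The class contains the nonconstant polynomials of degree at most $\sigma$ with nonnegative coefficients. It also contains the mixed-autonomy BPR latencies of \cite{lcp}, which have the form $t_i+b_ix^{\sigma_i}$ with $b_i>0$, whenever $1\le\sigma_i\le\sigma$. Increasing affine latencies belong to every $\Ls$.

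\head{Equilibria.}
A \emph{fixed toll} charges type $j$ a constant $\tau_i^j\ge0$ on road $i$. A routing is an \emph{equilibrium} if every vehicle uses a path that minimizes latency plus toll. Equivalently \cite{smith}, for each type $j$,
\begin{equation}\label{eq:vi}
\sum_i\big(\ell_i(x_i)+\tau_i^j\big)\big(g_i^j-f_i^j\big)\ge0\qquad\text{for all }g^j\in\mathcal F^j .
\end{equation}
Equilibria exist, since a continuous variational inequality on a compact convex set has a solution. The \emph{marginal cost tolls at $f^*$} are the fixed tolls
\begin{equation}\label{eq:tolls}
\tau_i^\aut=n_i^*\ell_i'(x_i^*),\qquad \tau_i^\hum=k_i\,n_i^*\ell_i'(x_i^*).
\end{equation}
Under them, \eqref{eq:vi} at $f^*$ is the first-order condition for minimizing $C$. Thus $f^*$ is an equilibrium, and the question is whether there are others.

\section{EFFICIENCY AND TOLLING}

We begin with parallel roads, where the limits of fixed tolls can be found exactly. We then prove the main theorem for general networks and its version for more vehicle types. Finally we say what a planner can do above the threshold.

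\head{Parallel roads.}
Here the best guarantee that fixed tolls can give has a simple description.

\begin{proposition}\label{prop:minmax}
Consider a parallel network with $k_i>0$ and continuous, strictly increasing latencies. Every routing with at most one mixed road is the only equilibrium of some fixed toll. Conversely, every fixed toll has an equilibrium with at most one mixed road. Hence
\[
\min_\tau\ \max\{C(f): f\text{ is an equilibrium under }\tau\}
=\min\{C(g): g\text{ has at most one mixed road}\}.
\]
\end{proposition}

\begin{proof}
Let $g$ have at most one mixed road, and denote its loads by $x_i^g$. Following \cite{lcp}, choose $\mu\ge\max_i\ell_i(x_i^g)$ and charge $\tau_i^j=\mu-\ell_i(x_i^g)$ if $g_i^j>0$. If $g_i^j=0$, charge more than $\mu$ plus the largest latency attainable in the network. Then $g$ is an equilibrium, and in any equilibrium $f$ each type uses only roads that it uses in $g$. Such a road costs $\mu+D_i$, where $D_i=\ell_i(x_i)-\ell_i(x_i^g)$.

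Put $\delta=f-g$ and suppose $\delta^j\ne0$. There are roads $i,i'$ with $\delta_i^j>0>\delta_{i'}^j$, and the equilibrium condition gives $D_i\le D_{i'}$. On a road that only type $j$ uses in $g$, $D$ has the sign of $\delta^j$. So $g$ has a mixed road $m$, and $m\in\{i,i'\}$. If $m=i$, then $D_m\le D_{i'}<0$. If $m=i'$, then $D_m\ge D_i>0$. In both cases $D_m\delta_m^j<0$. This holds for each type with $\delta^j\neq0$, so $f\ne g$ would give $D_m(k_m\delta_m^\hum+\delta_m^\aut)<0$. That is impossible, because $\ell_m$ is increasing.

For the converse, note that $\tau_i^\hum-\tau_i^\aut$ has the same value on all mixed roads of an equilibrium. Approximate $\tau$ by tolls for which these differences are pairwise distinct, and choose an equilibrium for each. Each has at most one mixed road. This property and \eqref{eq:vi} both pass to a subsequential limit.
\end{proof}

For affine latencies some optimum has at most one mixed road \cite{lcp,lp20}. Curvature works against this, because it rewards spreading the load. The next theorem finds the point at which it prevails.

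\begin{theorem}\label{thm:parallel}
Let $\sigma>1$ and $1<k_-\le k_+$.
\begin{enumerate}
\item[(a)] Suppose $\eta\le2$. In every parallel network with $\ell_i\in\Ls$ and $k_i\in[k_-,k_+]$, each optimal routing has at most one mixed road and is the only equilibrium of some fixed toll.
\item[(b)] Suppose $\eta>2$. There is a network of two parallel roads, with $k_1=k_+$, $k_2=k_-$ and BPR latencies of degree $\sigma$, and a constant $c>0$, such that every fixed toll has an equilibrium of cost at least $C(f^*)+c$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Suppose that roads $1$ and $2$ are both mixed in $f^*$. Then $n_i^*<x_i^*$ for $i=1,2$. Since $\eta\le2$, the inequalities
\[
(\sigma-1)\frac{n_i^*}{x_i^*}(k_i-\kappa)<2(\kappa-1),\qquad i=1,2,
\]
hold at $\kappa=k_-$, and therefore at some $\kappa\in(1,k_-)$. Move $s$ units of human-driven flow from road $2$ to road $1$, and $\kappa s$ units of autonomous flow the other way. This is feasible for small $s$ of either sign. The second derivative of $C$ at $s=0$ is
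\[
\sum_{i=1,2}(k_i-\kappa)\Big[n_i^*\ell_i''(x_i^*)(k_i-\kappa)-2(\kappa-1)\ell_i'(x_i^*)\Big].
\]
By \eqref{eq:class} it is negative, which contradicts optimality. Proposition~\ref{prop:minmax} now supplies the tolls.

(b) Put $c_i=k_i-1$. For small $\beta>0$, take human-driven demand $2\beta$, autonomous demand $2-2\beta$, and
\[
\ell_i(x)=t_i+\frac{x^\sigma}{c_i(1+c_i\beta)^{\sigma-1}},\qquad t_i=t_0-\frac{\sigma+1}{c_i},
\]
with $t_0$ large enough that $t_i>0$. Write $(n_1,n_2)=(1+u,1-u)$ and $(h_1,h_2)=(\beta+s,\beta-s)$. The social cost is
\[
J_\beta(u,s)=\sum_{i=1,2} n_i\,\ell_i(n_i+c_ih_i).
\]
At $(u,s)=(0,0)$, each summand has derivative $t_0+\beta$ in $n_i$ and derivative $\sigma$ in $h_i$. So $(0,0)$ is stationary for every $\beta\ge0$. At $\beta=u=s=0$ the Hessian in $(u,s)$ is
\[
\sigma\begin{bmatrix}(\sigma+1)(c_1^{-1}+c_2^{-1})&2\sigma\\ 2\sigma&(\sigma-1)(c_1+c_2)\end{bmatrix},
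\]
with determinant
\[
\frac{\sigma^2}{c_1c_2}\big[\sigma^2(c_1-c_2)^2-(c_1+c_2)^2\big].
\]
The condition $\eta>2$ says exactly that $\sigma(c_1-c_2)>c_1+c_2$, so the Hessian is positive definite. By continuity, there is a disc about $(0,0)$ on which $J_\beta$ is strictly convex for all small $\beta$.

Feasibility forces $|s|\le\beta$ and $|u|\le1$. Any limit point of optimal routings as $\beta\to0$ therefore has the form $(u,0)$ with $J_0(u,0)\le J_0(0,0)$. The function $J_0(\cdot,0)$ is strictly convex on $[-1,1]$ and stationary at $0$, so $u=0$. For small $\beta$ all optimal routings thus lie in the disc, and $(0,0)$ is the only one. It has two mixed roads. The routings with at most one mixed road form a compact set, so their cost is bounded away from $C(f^*)$. Proposition~\ref{prop:minmax} completes the proof.
\end{proof}

\begin{remark}\label{rem:range}
If all $k_i<1$, our results apply after the two types are exchanged. Any nondegenerate interval that contains $1$ has, possibly after this exchange, a subinterval with $\eta>2$. So for $\sigma>1$ no guarantee can cover such a range of $k_i$, however narrow it is.
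\end{remark}

\head{General networks.}
A general network may have many mixed roads, and one road may serve many origin--destination pairs. The argument above no longer applies, but very little is lost in the threshold.

\begin{theorem}\label{thm:main}
Consider any network and any demands, with $\ell_i\in\Ls$ and $1<k_-\le k_i\le k_+$ on all roads. Suppose that
\begin{equation}\label{eq:cond}
\eta\le2-\frac14\Big(1-\frac1{k_-}\Big)^2 .
\end{equation}
Then every optimal routing $f^*$ is the only equilibrium under its marginal cost tolls \eqref{eq:tolls}.
\end{theorem}

We first reduce the theorem to an inequality about a single road. Let $f$ be an equilibrium under \eqref{eq:tolls}, and put
\[
\delta=f-f^*,\qquad \gamma_j=\sum_i\big(\ell_i(x_i^*)+\tau_i^j\big)\delta_i^j .
\]
Applying \eqref{eq:vi} at $f^*$ and at $f$ gives
\begin{equation}\label{eq:gamma}
\gamma_j\ge0,\qquad \sum_i\delta_i^j\big(\ell_i(x_i)-\ell_i(x_i^*)\big)\le-\gamma_j .
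\end{equation}
For fractions $s=(s_j)_j$ in $[0,1]$, the routing $\hat f$ with $\hat f^j=f^{*j}+s_j\delta^j$ is feasible. Denote its counts and loads by $\hat n_i$ and $\hat x_i$. Expanding $C(\hat f)$ gives
\begin{equation}\label{eq:test}
0\le C(\hat f)-C(f^*)=\sum_js_j\gamma_j+\sum_iR_i(s),
\end{equation}
where
\begin{equation}\label{eq:R}
R_i(s)=\hat n_i\big(\ell_i(\hat x_i)-\ell_i(x_i^*)\big)-n_i^*\ell_i'(x_i^*)(\hat x_i-x_i^*).
\end{equation}

We move the human drivers all the way to $f$ and stop the autonomous vehicles at a fraction $\lambda$. Set
\[
d=1-\frac1{k_-},\qquad \theta=1-\frac{d^2}4,\qquad
\bar k=1+\Big(1+\frac\theta\sigma\Big)(k_--1),\qquad
\lambda=\frac{\sigma+1/\bar k}{\sigma+1}.
\]
Then $0<\theta<1$ and $\lambda<1<\lambda\bar k$. By enlarging $k_+$ we may assume equality in \eqref{eq:cond}, that is,
\begin{equation}\label{eq:kplus}
(\sigma-1)(k_+-1)=(\sigma+\theta)(k_--1).
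\end{equation}

\begin{lemma}\label{lem:road}
Consider one road with $\ell\in\Ls$ and $k\in[k_-,k_+]$, and any two distinct nonnegative flow pairs $(h^*,a^*)$ and $(h,a)$. Let $R$ be given by \eqref{eq:R} with $(s_\hum,s_\aut)=(1,\lambda)$, and let $z=\lambda(\bar k\delta^\hum+\delta^\aut)$. Then
\begin{equation}\label{eq:road}
R<\sigma z\big(\ell(x)-\ell(x^*)\big).
\end{equation}
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Suppose $f\ne f^*$. Both sides of \eqref{eq:road} vanish on roads where $f$ and $f^*$ agree. Summing over all roads and using \eqref{eq:gamma} gives $\sum_iR_i(1,\lambda)<-\sigma\lambda(\bar k\gamma_\hum+\gamma_\aut)$. Then \eqref{eq:test} yields
\[
0<(1-\sigma\lambda\bar k)\gamma_\hum+\lambda(1-\sigma)\gamma_\aut\le0,
\]
a contradiction.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:road}]
We normalize, compare $\ell$ with $x^\sigma$, record two scalar inequalities, and then treat four cases.

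\step{Step 1: normalization.}
If $x^*=0$, then $\hat x\le x$, $x>0$ and $0<\hat n\le z$, so \eqref{eq:road} holds. Otherwise, rescale the flows and $\ell$ so that $x^*=1$ and $\ell'(1)=\sigma$. When $kh$, $kh^*$, $a$ and $a^*$ are held fixed, both sides of \eqref{eq:road} are affine in $1/k$. We may therefore assume that $k\in\{k_-,k_+\}$. Put
\[
B=(k-1)\delta^\hum,\qquad \varepsilon=\sigma\Big(\frac{\bar k-1}{k-1}-1\Big),\qquad v=\hat x-1,\qquad X=z-\frac{\varepsilon B}\sigma .
\]
Then $\varepsilon=\theta$ if $k=k_-$, and $\varepsilon=-1$ if $k=k_+$, by \eqref{eq:kplus}. Substitution gives
\begin{equation}\label{eq:coords}
v=z+\frac{1-\varepsilon}{\sigma+1}B=X+\frac{\sigma+\varepsilon}{\sigma(\sigma+1)}B,\qquad
\hat n=n^*+v-B,\qquad x-1=X+\Big(\frac1\lambda-1\Big)z .
\end{equation}
In particular, $v-z$ and $v-X$ have the sign of $B$. Also $X\ge-1$, because $X$ lies between $v\ge-1$ and $v-B\ge-n^*\ge-1$. If $z=0$ then $B\ne0$, since the flow pairs differ.

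Write $\Delta(y)=\ell(1+y)-\ell(1)$. By \eqref{eq:coords}, $z\Delta(x-1)>z\Delta(X)$ whenever $z\ne0$. So it suffices to prove
\begin{equation}\label{eq:goal}
R\le\sigma z\Delta(X),\quad\text{with strict inequality if }z=0 .
\end{equation}

\step{Step 2: comparison with $x^\sigma$.}
For $y\ge-1$ let
\[
L(y)=(1+y)^\sigma-1,\qquad F(y)=(1+y)L(y)-\sigma y=(\sigma+1)\int_0^yL .
\]
Put $T(y)=\Delta(y)/y$ and $S(y)=\Delta(y)/L(y)$, with $T(0)=\sigma$ and $S(0)=1$. Both are positive. Since $\ell$ is convex in $x$ and concave in $x^\sigma$, $T$ is nondecreasing, $S$ is nonincreasing, and $\sigma y\le\Delta(y)\le L(y)$.

We have $R=\hat n\Delta(v)-\sigma n^*v$. Let $R_0=\hat nL(v)-\sigma n^*v$. Then $R\le R_0$. Also $R\le S(v)R_0$, because $S(v)v\le v$. With $\hat n=n^*+v-B$, the quantity $R_0$ is nondecreasing in $n^*$. Moreover $n^*=1-(k-1)h^*\le\min\{1,1+B\}$. Hence
\begin{equation}\label{eq:Lambda}
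R\le\Lambda\quad\text{and}\quad R\le S(v)\Lambda,\qquad\text{where }
\Lambda=\begin{cases}F(v)-BL(v),&B>0,\\ F(v)-\sigma Bv,&B\le0.\end{cases}
\end{equation}
Define $\Phi=\sigma zL(X)-\Lambda$. We claim that
\begin{equation}\label{eq:suffice}
\Phi\ge0\ \text{ implies \eqref{eq:goal}}\quad\text{if $z<0$, or if $z$, $X$ and $B$ are all positive.}
\end{equation}
In the first situation $R\le\sigma zL(X)\le\sigma z\Delta(X)$. In the second $v>X$, so $R\le S(v)\sigma zL(X)\le S(X)\sigma zL(X)=\sigma z\Delta(X)$.

Finally, put $W=\frac{\sigma+1}2v-B$. Expanding with \eqref{eq:coords} gives the identity
\begin{equation}\label{eq:square}
\sigma zX-vW=\frac{\sigma-1}2z^2+\frac{1-\varepsilon^2}{2(\sigma+1)}B^2\ \ge0 .
\end{equation}

\step{Step 3: two scalar inequalities.}
Let $G(y)=L(y)-\sigma y$, which is convex and is positive for $y\ne0$. For $-1\le y\le0$ let
\[
H(y)=(\sigma+1)\int_y^0G=\frac{\sigma(\sigma+1)}2y^2-F(y).
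\]
The first inequality is
\begin{equation}\label{eq:H}
H(y)\ge\frac{\sigma G(y)^2}{2(\sigma-1)}\qquad(-1\le y\le0).
\end{equation}
Equality holds at $y=0$. It also holds at $y=-1$, where $G=\sigma-1$ and $H=\sigma(\sigma-1)/2$. The left side minus the right side has derivative $G\cdot\big(-\frac\sigma{\sigma-1}G'-\sigma-1\big)$. The second factor is decreasing, so the difference first rises and then falls. This proves \eqref{eq:H}.

The second inequality is
\begin{equation}\label{eq:w}
\frac{w^4}{4(1-w)}\le(1-\theta^2)B^2\qquad\text{if }|B|\le d\text{ and }w=\theta|B| .
\end{equation}
Here $4(1-\theta^2)=(1+\theta)d^2\ge2\theta B^2$ and $w\le\theta d<1$. So it is enough to show $\theta^3\le2(1-\theta d)$. With $b=d/2$,
\[
2(1-\theta d)-\theta^3=(1-2b)^2+b^2(3b-1)(1-b)+b^6 .
\]
For $b\ge1/3$ all terms are nonnegative. For $b<1/3$ the first term exceeds $b^2$ and the second is at least $-b^2$. This proves \eqref{eq:w}.

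\step{Step 4: cases.}
If $B>0$ and $zX\le0$, then $v>\max\{z,X\}\ge0$. The following four cases are therefore exhaustive.

\step{Case 1: $v>0$, and either $B\le0$ or $zX\le0$.}
Since $L$ is strictly convex, the trapezoid rule gives $F(v)<\frac{\sigma+1}2vL(v)$. For either sign of $B$ we thus have $\Lambda\le F(v)-BL(v)<WL(v)$. By \eqref{eq:Lambda} and \eqref{eq:square},
\[
R<W\Delta(v)=vW\,T(v)\le\sigma zX\,T(v).
\]
If $B\le0$, then $0<v\le\min\{z,X\}$, so $zX>0$ and $T(v)\le T(X)$. If $B>0$, then $zX\le0$ and $T(v)\ge T(X)$. Either way $R<\sigma zX\,T(X)=\sigma z\Delta(X)$.

\step{Case 2: $v\le0$ and $B\le0$.}
Now $\Lambda=\sigma vW-H(v)$. If $z\ge0$, then \eqref{eq:square} gives
\[
R\le\sigma^2zX-H(v)\le\sigma z\Delta(X)-H(v).
\]
This proves \eqref{eq:goal}, since $z=0$ forces $v<0$ and $H(v)>0$. If $z<0$, we use \eqref{eq:square} and complete the square in $z$:
\[
\Phi=\sigma(\sigma zX-vW)+\sigma zG(X)+H(v)
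\ \ge\ \frac{\sigma(1-\varepsilon^2)B^2}{2(\sigma+1)}+H(v)-\frac{\sigma G(X)^2}{2(\sigma-1)} .
\]
If $X\le0$, then $H(v)\ge H(X)$ because $v\le X$, and \eqref{eq:H} gives $\Phi\ge0$.

If $X>0$, then $\varepsilon B<0$, so $\varepsilon=\theta$ and $k=k_-$. Hence $|B|\le(k-1)h^*\le d$, and $X<w/\sigma$ with $w=\theta|B|$. Integrating $G''(y)\le\sigma(\sigma-1)e^{\sigma y}$ twice over $y\ge0$ gives
\[
G(X)\le\frac{\sigma-1}\sigma(e^w-1-w)\le\frac{\sigma-1}\sigma\cdot\frac{w^2}{2(1-w/3)} .
\]
Now $(1-w/3)^2\ge1-w$ and $\big(\frac{\sigma-1}\sigma\big)^2\le\frac{\sigma-1}{\sigma+1}$. So \eqref{eq:w} gives $G(X)^2\le\frac{\sigma-1}{\sigma+1}(1-\theta^2)B^2$, and again $\Phi\ge0$. By \eqref{eq:suffice} this settles Case~2. In the remaining two cases \eqref{eq:suffice} also applies, so we need only show $\Phi\ge0$.

\step{Case 3: $B>0$, $zX>0$ and $\varepsilon=-1$.}
Put $D=B/\sigma$ and $q=\frac{\sigma-1}{\sigma+1}$. Then $z=X-D$ and $v=X+qD$. Fix $X$ and regard
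\[
\Phi(D)=\sigma(X-D)L(X)-F(v)+\sigma DL(v)
\]
as a function of $D\ge0$. By convexity of $L$,
\begin{align*}
\Phi(0)&=\sigma XL(X)-F(X)=(1+X)\big(XL'(X)-L(X)\big)\ge0,\\
\Phi'(D)&=L(v)-\sigma L(X)+\sigma qDL'(v)\ge(\sigma-1)\big(DL'(X)-L(X)\big).
\end{align*}
If $X<0$, then $\Phi'\ge0$ and we are done. If $X>0$, integrating and minimizing over $D$ gives
\[
\Phi(D)\ge\sigma XL(X)-F(X)-\frac{(\sigma-1)L(X)^2}{2L'(X)} .
\]
The right side vanishes at $X=0$. Its derivative in $X$ is $\sigma(XL'-L)+(\sigma-1)L^2L''/(2L'^2)\ge0$. Hence $\Phi\ge0$.

\step{Case 4: $B>0$, $zX>0$ and $\varepsilon=\theta$.}
Put
\[
\xi=1+X,\qquad y=1+z=\xi+\frac{\theta B}\sigma,\qquad N=y-\theta B,\qquad s_0=v-z=\frac{(1-\theta)B}{\sigma+1}.
\]
Then $N-\sigma s_0=1+v-B\ge\hat n\ge0$, so $N\ge0$. Substituting into the definition of $\Phi$ gives
\[
\Phi=\sigma z\xi^\sigma+N-\psi(s_0),\qquad\text{where }\psi(s)=(N-\sigma s)(y+s)^\sigma .
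\]
For $s\ge0$ we have $-\psi'(s)=\sigma(y+s)^{\sigma-1}(\theta B+(\sigma+1)s)\ge\sigma y^{\sigma-1}(\theta B+(\sigma+1)s)$. Integrating over $[0,s_0]$ yields $\Phi\ge p(1)+E$, where
\[
p(r)=\sigma(y-r)\xi^\sigma+N(r^\sigma-y^\sigma),\qquad E=\frac{\sigma y^{\sigma-1}(1-\theta^2)B^2}{2(\sigma+1)}\ge0 .
\]

Suppose $z>0$. Convexity of $r^\sigma$ gives $y^\sigma-1\le\sigma zy^{\sigma-1}$ and $Ny^{\sigma-1}=y^\sigma+\sigma y^{\sigma-1}(\xi-y)\le\xi^\sigma$. Hence $p(1)\ge0$ and $\Phi\ge0$.

Suppose $z<0$. Then $0<B\le(k-1)h\le dx\le d\xi$, by \eqref{eq:coords}. We show that $p(r)+E\ge0$ for every $r>0$. This claim is homogeneous in $(r,\xi,B)$, so we may take $\xi=1$ and $B\le d$. With $w=\theta B$ we then have $y=1+w/\sigma$ and $N=1-(\sigma-1)w/\sigma\ge1-w$. Let $M=\max\{1,y^{\sigma-2}\}$. Then $p(y)=0$ and
\[
-p'(y)=\sigma(1-Ny^{\sigma-1})=\sigma^2(\sigma-1)\int_0^{w/\sigma}s(1+s)^{\sigma-2}\,ds\ \in\Big[0,\ \frac{(\sigma-1)w^2M}2\Big].
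\]
So the convex function $p$ has its minimum at $r_0=N^{-1/(\sigma-1)}\ge y$. On $[y,r_0]$,
\[
p''(r)=\sigma(\sigma-1)Nr^{\sigma-2}\ge\sigma(\sigma-1)(1-w)M .
\]
For $\sigma\ge2$ this is immediate. For $\sigma<2$ we have $M=1$, and Bernoulli's inequality gives $Nr^{\sigma-2}\ge Nr_0^{\sigma-2}=N^{1/(\sigma-1)}\ge1-w/\sigma$. Taylor's theorem and \eqref{eq:w} now give
\[
-p(r_0)\le\frac{p'(y)^2}{2\sigma(\sigma-1)(1-w)M}\le\frac{(\sigma-1)Mw^4}{8\sigma(1-w)}\le\frac{\sigma-1}{2\sigma}M(1-\theta^2)B^2\le E .
\]
The last step uses $M\le y^{\sigma-1}$ and $\frac{\sigma-1}\sigma\le\frac\sigma{\sigma+1}$. Thus $\Phi\ge0$ in this case too.
\end{proof}

\begin{remark}
The proof uses only the convexity of each $\mathcal F^j$ and nothing else about the graph. Theorem~\ref{thm:main} therefore also holds when some roads are reserved for one type, and in nonatomic congestion games with arbitrary strategy sets.
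\end{remark}

\head{More vehicle types.}
Now let there be $m$ types, with counts $n_i=\sum_jf_i^j$ and loads $x_i=\sum_jk_i^jf_i^j$. We normalize so that $k_i^j\ge1$, since a common factor on road $i$ can be absorbed in $\ell_i$. The marginal cost tolls are $\tau_i^j=k_i^jn_i^*\ell_i'(x_i^*)$, and \eqref{eq:gamma}--\eqref{eq:R} hold unchanged. In place of one test routing we use a curve of them, along which each type returns to the optimum at its own rate.

\begin{theorem}\label{thm:many}
Let $\sigma>1$, and let $\kappa_1,\dots,\kappa_m\ge1$ be distinct. Put $\rho_j=\sigma+1/\kappa_j$ and
\[
\varepsilon_0=4^{-\sigma}\min_{\|\alpha\|_1=1}\int_0^\infty\Big|\sum_j\alpha_je^{-\rho_jr}\Big|^{\sigma+1}dr .
\]
Then $\varepsilon_0>0$. In any network with $\ell_i\in\Ls$ and $|k_i^j-\kappa_j|<\varepsilon_0$ for all $i$ and $j$, every optimal routing is the only equilibrium under its marginal cost tolls.
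\end{theorem}

\begin{proof}
The functions $e^{-\rho_jr}$ are linearly independent, so $\varepsilon_0>0$ by compactness. Let $f\ne f^*$ be an equilibrium, and take $s_j=e^{-\rho_jr}$ in \eqref{eq:test}, for $r\ge0$. Fix a road on which $\delta\ne0$ and drop its index. Put
\[
v(r)=\sum_jk^je^{-\rho_jr}\delta^j,\qquad u(r)=\sum_je^{-\rho_jr}\delta^j,\qquad z=\sum_j\kappa_j\delta^j,\qquad V=\sum_jk^j|\delta^j| .
\]
Let $\Delta(v)=\ell(x^*+v)-\ell(x^*)$ and $A=\ell'(x^*+V)>0$. Along the curve, $|v|\le V$ and $|\Delta(v)|\le AV$.

We first bound $R=u\Delta(v)+n^*\big(\Delta(v)-\ell'(x^*)v\big)$. If $x^*>0$, then $|x^*+v-y|/y\le|v|/x^*$ for $y$ strictly between $x^*$ and $x^*+v$. With $n^*\le x^*$ and \eqref{eq:class}, this gives
\[
n^*\big(\Delta(v)-\ell'(x^*)v\big)\le x^*\int_{x^*}^{x^*+v}(x^*+v-y)\ell''(y)\,dy\le(\sigma-1)v\Delta(v).
\]
The resulting bound is trivial if $x^*=0$. Next, $-v'=\sigma v+u+\omega$, where $\omega=\sum_j(k^j/\kappa_j-1)e^{-\rho_jr}\delta^j$ satisfies $|\omega|\le\varepsilon_0Ve^{-r}$. Hence
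\[
R\le(-v'-v-\omega)\Delta(v).
\]
Since $\Delta$ is increasing and $|v(0)-z|<\varepsilon_0V$,
\[
\int_0^\infty-v'\Delta(v)\,dr=\int_0^{v(0)}\Delta\le v(0)\Delta(v(0))<z\Delta(v(0))+\varepsilon_0AV^2 .
\]
As $v(0)=x-x^*$, it follows that
\begin{equation}\label{eq:curve}
\int_0^\infty R\,dr<z\big(\ell(x)-\ell(x^*)\big)+2\varepsilon_0AV^2-\int_0^\infty v\Delta(v)\,dr .
\end{equation}

We now show that the last integral is at least $2\varepsilon_0AV^2$. Since $v\ge-x^*$, the upper half of the interval between $x^*$ and $x^*+v$ lies above
\[
x^*+\frac v2\ \ge\ \frac{x^*+|v|}4\ \ge\ \frac{|v|}{4V}(x^*+V).
\]
There $\ell'\ge(|v|/(4V))^{\sigma-1}A$, because $\ell'$ is nondecreasing and $\ell'(x)/x^{\sigma-1}$ is nonincreasing. Thus $v\Delta(v)\ge2\cdot4^{-\sigma}AV^2|v/V|^{\sigma+1}$. The definition of $\varepsilon_0$, with $\alpha_j=k^j\delta^j/V$, gives the required bound.

So \eqref{eq:curve} gives $\int_0^\infty R\,dr<z(\ell(x)-\ell(x^*))$ on every road where $f$ and $f^*$ differ. Integrating \eqref{eq:test} over $r$ and using \eqref{eq:gamma}, we obtain $0<\sum_j(1/\rho_j-\kappa_j)\gamma_j\le0$, a contradiction.
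\end{proof}

\begin{remark}
We do not claim that $\varepsilon_0$ is close to best possible. The $\kappa_j$ must be distinct, however. Theorem~\ref{thm:parallel}(b), with $k_-$ and $k_+$ near $1$, shows that no positive $\varepsilon_0$ works when two of them coincide.
\end{remark}

\head{Above the threshold.}
When $\eta>2$, a general guarantee requires tolls that respond to traffic. It is enough for each road to observe its own travel time, which determines its load. The following is the argument of \cite[Theorem~1]{lp21}, with the constant slope replaced by a secant slope.

\begin{proposition}\label{prop:secant}
Consider any network, with any number of types and increasing $C^1$ latencies. Charge
\[
\tau_i^j(x_i)=k_i^jn_i^*\,\frac{\ell_i(x_i)-\ell_i(x_i^*)}{x_i-x_i^*},
\]
where the quotient means $\ell_i'(x_i^*)$ at $x_i=x_i^*$. Then $f^*$ is an equilibrium, and every equilibrium is optimal.
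\end{proposition}

\begin{proof}
At $f^*$ these are the marginal cost tolls, so $f^*$ is an equilibrium. If $f$ is an equilibrium, summing \eqref{eq:vi} over types with $g=f^*$ gives
\[
0\le\sum_i\Big[\ell_i(x_i)(n_i^*-n_i)-n_i^*\big(\ell_i(x_i)-\ell_i(x_i^*)\big)\Big]=C(f^*)-C(f).\qedhere
\]
\end{proof}

\emph{Example.} Take the standard BPR exponent $\sigma=4$, and suppose that autonomy at least doubles the capacity of each road. If it multiplies no capacity by more than $2.64$, then Theorem~\ref{thm:main} gives optimal fixed tolls for every network and every demand. If the factor $2.67$ is allowed, then two parallel roads can defeat all fixed tolls. The earlier guarantee for this exponent \cite{mh} requires all the factors to be equal. Table~\ref{tab} lists further values.

\begin{table}[ht]
\centering
\caption{Largest admissible $k_+$, rounded to three decimals}\label{tab}
\begin{tabular}{ccccc}
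\toprule
&\multicolumn{2}{c}{$\sigma=2$}&\multicolumn{2}{c}{$\sigma=4$}\\
\cmidrule(lr){2-3}\cmidrule(lr){4-5}
$k_-$&Any network&Parallel roads&Any network&Parallel roads\\
&(sufficient)&(exact)&(sufficient)&(exact)\\
\midrule
1.5&2.486&2.500&1.829&1.833\\
2&3.938&4.000&2.646&2.667\\
3&6.778&7.000&4.259&4.333\\
\bottomrule
\end{tabular}
\end{table}

\section{CONCLUSION AND FUTURE WORK}

Fixed tolls can remove all inefficient equilibria from networks that are both nonlinear and heterogeneous, as long as the index $\eta$ is not too large. On parallel roads the threshold is exactly $2$. Over all networks it lies between $2-\frac14(1-1/k_-)^2$ and $2$. Three questions remain open.
\begin{itemize}
\item Where in this interval does the threshold for general networks lie?
\item What is the sharp form of Theorem~\ref{thm:many} for three or more vehicle types?
\item Like those of \cite{lcp,lp21,mh}, our tolls are computed from an exact minimizer of a nonconvex cost. What guarantee remains if only an approximate minimizer is available?
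\end{itemize}

\end{document}
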